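# Fisher Information Ratio Bounds: A Short Proof for Multinomial Logistic Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Chen and Biros that the Fisher Information Ratio (FIR) bounds the excess risk of multinomial logistic regression from both sides when the points are sub-Gaussian. One convex function controls the empirical Hessian near the true parameter, and a contraction then replaces the estimator by an explicit average. The argument also removes a logarithmic factor from the sample size and identifies the leading constant. The expectation over labels must be restricted to an event of high probability. This restriction is implicit in the original proof, and we show that it is necessary.

## 1 Introduction

In active learning, a classifier is trained on points from a chosen distribution $q(x)$ and evaluated on another distribution $p(x)$. To choose $q$ well, one needs to know how it affects the error under $p$. Let $H_p$ and $H_q$ be the Fisher information matrices of the two distributions. For multinomial logistic regression with $n$ labels, Chen and Biros [1, Theorem 3] bound the excess risk above and below by multiples of $\operatorname{Trace}(H_q^{-1}H_p)/n$. They require $n$ to be only nearly linear in the number of parameters. This theorem is the basis of their algorithm FIRAL, and it is the result we reprove.

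We mention only the closest work. Chaudhuri et al. [2] proved finite sample FIR bounds under boundedness assumptions. Ge et al. [3] proved an upper bound with an extra logarithm when third derivatives are bounded; their logistic example needs $n\gtrsim d^4$. For $p=q$, finite sample risk bounds are due to Ostrovskii and Bach [4] and Chardon et al. [5], and first order expansions to Bellec and Kuchibhotla [6]. We know of no proof of the sub-Gaussian two-sided bound other than the one in [1].

That proof follows [4]. It establishes self-concordance of the population risk and of the empirical risk, builds a net whose mesh depends on the largest sample point, and applies matrix concentration at every net point. It then localizes the estimator and changes norms. The change of norms has a gap: step 6 of [1, Appendix C.4] passes from $\frac13I\preceq M\preceq4I$ to $\frac19B\preceq MBM\preceq16B$, which can fail when $M$ and $B$ do not commute.

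We instead bound the variation of the Hessian by a convex function of the form $\sum_i\log(1+\lambda e^{s_i})$. Its exponential moment is immediate, and by convexity it only has to be checked at the vertices of one polytope. The remaining ingredients are known. The pointwise comparison of Hessians is Bach's [7], in the multiclass form used in [1]. The fixed point argument is that of Yuan and Jennrich [8] and Kuchibhotla [9]. Using convexity to pass from finitely many points to a uniform bound is classical; see Hjort and Pollard [10].

**Our Contributions.** ❶ In §3 we state the FIR bounds with leading constant $1/2$, without the $\tilde d\log d$ term in the sample size, and with assumptions at the true parameter only. ❷ In Appendices A–C we prove them. The only concentration result we import is the scalar Bernstein inequality. ❸ In Appendix D, which is not needed for the proof, we show that two qualifications absent from the main-text statement in [1] are necessary.

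## 2 Problem Formulation

A sample is a pair $(x,y)\in\mathbb R^d\times[c]$. Parameters are $(c-1)\times d$ matrices, which we identify with vectors of dimension $\tilde d=d(c-1)$ by stacking rows. With the convention $(\theta x)_c=0$, the model and the loss are

$$p(y|x,\theta)=\frac{e^{(\theta x)_y}}{\sum_{k\in[c]}e^{(\theta x)_k}},\qquad \ell_{(x,y)}(\theta)=-\log p(y|x,\theta).$$

Labels always follow $p(y|x,\theta_*)$. Let $L_p(\theta)$ be the expected loss when $x\sim p$, and let $R_p(\theta)=L_p(\theta)-L_p(\theta_*)$ be the excess risk. We observe $n$ i.i.d. samples with $x_i\sim q$, and write $X=(x_1,\dots,x_n)$. The estimator $\theta_n$ minimizes the convex function $Q_n(\theta)=\frac1n\sum_i\ell_{(x_i,y_i)}(\theta)$.

**Notation.** The Hessian $H(x,\theta)=\nabla^2\ell_{(x,y)}(\theta)$ does not depend on $y$. We set

$$H(x)=H(x,\theta_*),\quad H_n(\theta)=\nabla^2Q_n(\theta),\quad H_p=\mathbb E_{p}H(x),\quad V_p=\mathbb E_p\,xx^\top,$$

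and likewise for $q$. The FIR is $F=\operatorname{Trace}(H_q^{-1}H_p)$. We write $|\cdot|$ for the Euclidean norm, and

$$\|u\|_p^2=u^\top H_pu,\qquad \|u\|_q^2=u^\top H_qu,\qquad \|u\|_x^2=u^\top H(x)u.$$

For $j=1,2$, let $\|Z\|_{\psi_j}=\inf\{t>0:\mathbb Ee^{|Z/t|^j}\le2\}$, so that $\mathbb EZ^2\le\|Z^2\|_{\psi_1}=\|Z\|_{\psi_2}^2$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide absolute constants only.

## 3 Excess Risk Bounds

**Assumption 1.** The distributions $p$ and $q$ are sub-Gaussian, and $V_p,V_q,H_p,H_q$ are positive definite.

Let $K_{0,q},K_{1,q},K_{2,q}$ be the smallest constants such that, for $x\sim q$ and all $a\in\mathbb R^d$, $v\in\mathbb R^{\tilde d}$,

$$\|a^\top x\|_{\psi_2}\le K_{0,q}\sqrt{a^\top V_qa},\qquad \|v^\top\nabla\ell_{(x,y)}(\theta_*)\|_{\psi_2}\le K_{1,q}\|v\|_q,\qquad \big\|\|v\|_x^2\big\|_{\psi_1}\le K_{2,q}\|v\|_q^2 .$$

Define $K_{0,p},K_{1,p},K_{2,p}$ in the same way. All six are at least $1$, and they are finite by Assumption 1 and Lemma 6(1). They are the constants of [1], except that the constant $K_2(r)$ used there must serve on a whole ball $\mathcal B_r(\theta_*)$, so $K_2\le K_2(r)$. As in [1, Appendix C.1], fix $\sigma,\rho,\nu>0$ with

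$$H_p\preceq\sigma H_q,\qquad I_{c-1}\otimes V_p\preceq\rho H_p,\qquad V_q\preceq\nu V_p .$$

**Theorem 2.** *There is an absolute constant $C$ with the following property. Suppose Assumption 1 holds, let $\epsilon,\delta\in(0,1)$, and let*

$$n\ge C\epsilon^{-2}\sigma\rho\,K_{1,q}^2\big(\nu K_{0,q}^2K_{2,q}^2+K_{0,p}^2K_{2,p}^2\big)\big(\tilde d+\log(e/\delta)\big).\tag{1}$$

*Then there is an event $G$ such that the following holds with probability at least $1-\delta$ over $X$. We have $\mathbb P(G\mid X)\ge1-\delta/4$, the minimizer $\theta_n$ exists and is unique on $G$, and*

$$\Big(1-\epsilon-\frac\delta4\Big)\frac F{2n}\le\mathbb E\big[R_p(\theta_n)\mathbf 1_G\mid X\big]\le(1+\epsilon)\frac F{2n}.\tag{2}$$

The function $\omega(\alpha)=(e^\alpha-\alpha-1)/\alpha^2=\int_0^1(1-s)e^{\alpha s}ds$ satisfies $\omega(-\alpha)\le\frac12\le\omega(\alpha)$ for $\alpha>0$. Taking $\epsilon=1/4$ therefore gives the bounds in their original form.

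**Corollary 3** (Theorem 3 of [1]). *Under Assumption 1, let $C_2=16CK_{1,q}^2(\nu K_{0,q}^2K_{2,q}^2+K_{0,p}^2K_{2,p}^2)$ and $n\ge C_2\sigma\rho\big(\tilde d+\sqrt{\tilde d}\log(e/\delta)\big)$. With probability at least $1-\delta$, for every $\alpha>0$,*

$$\frac{e^{-\alpha}+\alpha-1}{\alpha^2}\,\frac Fn\ \lesssim\ \mathbb E\big[R_p(\theta_n)\mathbf 1_G\mid X\big]\ \lesssim\ \frac{e^{\alpha}-\alpha-1}{\alpha^2}\,\frac Fn .$$

This includes the value of $\alpha$ chosen in [1]. The additional requirement $n\ge C_1\tilde d\log(ed/\delta)$ imposed there is not needed.

**The event $G$.** The statement in [1] displays no such event, but its proof takes expectations of inequalities that hold only with high probability. Without a restriction the upper bound is false, however $\theta_n$ is defined when no minimizer exists (Example 8). The lower bound passes to the unrestricted expectation because $R_p\ge0$. One may also condition on $G$ in Corollary 3, at the cost of a factor of at most $4/3$.

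**The constants.** As in [1, §3], $C_2$ depends on the constants $K$ of both distributions. Its dependence on $\nu$ appears in the detailed version of the theorem [1, Theorem 32] and cannot be removed (Example 9). Remark 7 compares our result with that version.

## 4 Conclusions

The FIR bounds follow from one uniform estimate on the Hessian, which makes $\theta_n-\theta_*$ close to its linear approximation in the norm of the target distribution. The FIR is the second moment of that approximation, multiplied by $n$. We have treated the i.i.d. sampling model of [1, §3]. The point selection algorithm of [1, §4] is outside the scope of this paper.

## References

[1] Y. Chen and G. Biros. FIRAL: An active learning algorithm for multinomial logistic regression. *NeurIPS*, 2023. arXiv:2409.07379.

[2] K. Chaudhuri, S. Kakade, P. Netrapalli, and S. Sanghavi. Convergence rates of active learning for maximum likelihood estimation. *NeurIPS*, 2015.

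[3] J. Ge, S. Tang, J. Fan, C. Ma, and C. Jin. Maximum likelihood estimation is all you need for well-specified covariate shift. arXiv:2311.15961.

[4] D. Ostrovskii and F. Bach. Finite-sample analysis of M-estimators using self-concordance. arXiv:1810.06838.

[5] H. Chardon, M. Lerasle, and J. Mourtada. Finite-sample performance of the maximum likelihood estimator in logistic regression. arXiv:2411.02137.

[6] P. Bellec and A. Kuchibhotla. First order expansion of convex regularized estimators. arXiv:1910.05480.

[7] F. Bach. Self-concordant analysis for logistic regression. *Electronic Journal of Statistics*, 4:384–414, 2010.

[8] K.-H. Yuan and R. Jennrich. Asymptotics of estimating equations under natural conditions. *Journal of Multivariate Analysis*, 65:245–260, 1998.

[9] A. Kuchibhotla. Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

[10] N. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. arXiv:1107.3806.

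[11] R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

[12] P. Sur and E. Candès. A modern maximum-likelihood theory for high-dimensional logistic regression. arXiv:1803.06964.

[13] J. Chen and A. Mazumdar. Minimax optimal estimator and improved error rate for the MLE in logistic regression with Gaussian design. arXiv:2608.17260.

# Appendix

Appendix A contains two probability lemmas, and Appendix B the pointwise properties of the loss. Appendix C proves Theorem 2. Appendix D gives the two examples cited in §3.

## A Probability tools

The first lemma is standard.

**Lemma 4.** *Let $A_1,\dots,A_n$ be i.i.d. vectors in $\mathbb R^m$ with $\|v^\top A_i\|_{\psi_1}\le K$ for all unit $v$, or i.i.d. symmetric $m\times m$ matrices with $\|v^\top A_iv\|_{\psi_1}\le K$ for all unit $v$. If $t>0$ and $m+t\le n$, then with probability at least $1-e^{-t}$ the Euclidean (respectively spectral) norm of $\frac1n\sum_iA_i-\mathbb EA_1$ is $O\big(K\sqrt{(m+t)/n}\big)$.*

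*Proof.* By Bernstein's inequality [11, §2.8], an average of $n$ i.i.d. variables with $\psi_1$-norm at most $K$ is within $O(K(\sqrt{s/n}+s/n))$ of its mean with probability at least $1-2e^{-s}$. Take $s=t+3m$ and a union bound over a $1/4$-net of the sphere with at most $9^m$ points. Such a net determines either norm up to a factor $2$ [11, §4.4]. ∎

The second lemma supplies all the uniformity in $\theta$ that we need.

**Lemma 5.** *Let $\mathcal K$ be the unit ball of a norm on $\mathbb R^m$. Let $N_1,\dots,N_n$ be i.i.d. random seminorms with $\|N_i(z)\|_{\psi_2}\le5$ for each $z\in\mathcal K$. For any $a,b,t>0$, with probability at least $1-e^{-t}$,*

$$\sup_{z\in\mathcal K}\ \frac1n\sum_{i=1}^n\min\big\{ae^{3N_i(z)},\,bN_i(z)^2\big\}\lesssim a+b\,\frac{m+t}n .$$

*Proof.* Put $\lambda=a/b$, $s_i(z)=N_i(z)^2/100$, and

$$\Phi(z)=\sum_{i=1}^n\log\big(1+\lambda e^{s_i(z)}\big).$$

This function is convex, since each $s_i$ is convex and $s\mapsto\log(1+\lambda e^s)$ is convex and increasing. For $z\in2\mathcal K$, independence gives $\mathbb Ee^{\Phi(z)}\le(1+2\lambda)^n\le e^{2\lambda n}$.

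By comparing volumes, $\mathcal K$ contains a $1/2$-net $\mathcal N$, in its own norm, with at most $5^m$ points. Iterating $\mathcal K\subset\mathcal N+\frac12\mathcal K$ gives $\mathcal K\subset\operatorname{conv}(2\mathcal N)$. By convexity, Markov's inequality and a union bound, with probability at least $1-e^{-t}$,

$$\sup_{\mathcal K}\Phi\le\max_{2\mathcal N}\Phi\le2\lambda n+m\log5+t.$$

For $s\ge0$ we have $\min\{\lambda e^{s/2},s\}\le2\log(1+\lambda e^s)$. Indeed, the logarithm is at least $\lambda e^{s/2}/2$ if $\lambda e^{s/2}\le1$, and at least $s/2$ otherwise. Since $e^{3N_i}\lesssim e^{s_i/2}$, the average in the statement is $O(b\,\Phi(z)/n)$. ∎

## B Multi-class logistic regression

**Lemma 6.** *For all $x,y$ and all $u,v,w\in\mathbb R^{(c-1)\times d}$:*

1. *$\|u\|_x\le|ux|$ and $|u^\top\nabla\ell_{(x,y)}(\theta_*)|\le2|ux|$. Given $x$, the gradient $\nabla\ell_{(x,y)}(\theta_*)$ has mean zero and covariance $H(x)$.*
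2. *$e^{-2|wx|}H(x)\preceq H(x,\theta_*+w)\preceq e^{2|wx|}H(x)$.*
3. *$\big|u^\top\big(H(x,\theta_*+w)-H(x)\big)v\big|\le2|ux|\min\big\{e^{2|wx|}\|v\|_x\|w\|_x,\ |vx|\big\}$.*

*Proof.* Let $Y\sim p(\cdot|x,\theta)$ and $Z_u=(ux)_Y-\mathbb E(ux)_Y$. Then $|Z_u|\le2|ux|$ and $\mathbb EZ_u^2\le|ux|^2$. Differentiating the identity $\ell_{(x,y)}(\theta+u)-\ell_{(x,y)}(\theta)=\log\mathbb Ee^{(ux)_Y}-(ux)_y$ at $u=0$ gives

$$u^\top\nabla\ell_{(x,Y)}(\theta)=-Z_u,\qquad u^\top H(x,\theta)v=\mathbb EZ_uZ_v,\qquad\nabla^3\ell(\theta)[u,v,w]=\mathbb EZ_uZ_vZ_w.$$

This proves part 1. By Cauchy–Schwarz it also gives $|u^\top H(x,\theta)v|\le|ux||vx|$, hence the second bound in part 3, and

$$\big|\nabla^3\ell(\theta)[u,v,w]\big|\le2|ux|\sqrt{v^\top H(x,\theta)v}\,\sqrt{w^\top H(x,\theta)w}.\tag{3}$$

Thus $\phi(s)=v^\top H(x,\theta_*+sw)v$ satisfies $|\phi'|\le2|wx|\phi$, which proves part 2. For the first bound in part 3, integrate (3) from $\theta_*$ to $\theta_*+w$ and use part 2. ∎

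## C Proof of Theorem 2

Set

$$\tau=\sqrt{\frac{\tilde d+\log(e/\delta)}n},\qquad\kappa=\sqrt{\sigma\rho\nu}\,K_{0,q},\qquad\gamma=K_{1,q}\big(\kappa K_{2,q}+\sqrt{\sigma\rho}\,K_{0,p}K_{2,p}\big)\tau .$$

By (1), $\gamma^2\le2\epsilon^2/C$, so we may assume that $\gamma$ is smaller than any given absolute constant.

For $x\sim q$, the triangle inequality in $\psi_1$ over the rows of $u$ gives $\big\||ux|\big\|_{\psi_2}^2\le K_{0,q}^2\,u^\top(I_{c-1}\otimes V_q)u$. The same holds for $p$. Together with $\|u\|_x\le|ux|$, this yields

$$\begin{aligned}\|u\|_q\le\big\||ux|\big\|_{\psi_2}&\le\kappa\|u\|_p/\sqrt\sigma\le\kappa\|u\|_q&&(x\sim q),\\ \big\||ux|\big\|_{\psi_2}&\le\sqrt\rho\,K_{0,p}\|u\|_p&&(x\sim p).\end{aligned}\tag{4}$$

In particular $\kappa\ge1$ and $\tau\le\gamma$, so Lemma 4 applies whenever $t\lesssim\log(e/\delta)$.

**step 1. The linear term.** Define

$$\xi=-H_q^{-1}\nabla Q_n(\theta_*),\qquad W=n\|\xi\|_p^2/F.$$

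If $\|v\|_q=1$, the variable $Z=v^\top\nabla\ell_{(x,y)}(\theta_*)$ has mean $0$ and variance $1$ under $q$. Its $\psi_2$-norm is at most $\min\{K_{1,q},2\kappa\}$ by Lemma 6(1) and (4). Hence $\mathbb EZ^4\lesssim\kappa^2K_{1,q}^2\le\gamma^2/\tau^2\le n$, and $S_v=\sqrt n\,v^\top\nabla Q_n(\theta_*)$ satisfies

$$\mathbb ES_v^4\le3+\mathbb EZ^4/n\lesssim1.$$

Expanding $\xi$ in an $H_q$-orthonormal basis that diagonalizes $H_p$ shows that $W$ is a convex combination of such squares $S_v^2$. Therefore $\mathbb EW^2\lesssim1$.

Let $r_n=C_0K_{1,q}\tau$ and $G=\{\|\xi\|_q\le r_n/2\}$. Apply Lemma 4 to the vectors $H_q^{-1/2}\nabla\ell_{(x_i,y_i)}(\theta_*)$. For a large enough absolute constant $C_0$, it makes $\mathbb P(G^c)$ so small a multiple of $\delta^4$ that

$$\mathbb E[(1+W)\mathbf 1_{G^c}]\le\|1+W\|_{L^2}\,\mathbb P(G^c)^{1/2}\le\delta^2/8.$$

By Markov's inequality, with probability at least $1-\delta/2$ over $X$,

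$$\mathbb E[(1+W)\mathbf 1_{G^c}\mid X]\le\delta/4.\tag{5}$$

**step 2. The Hessian.** We show that for some $\eta=O(\gamma)$, with probability at least $1-\delta/2$ over $X$,

$$\big|u^\top(H_n(\theta)-H_q)v\big|\le\frac\eta{\sqrt\sigma}\|u\|_p\|v\|_q\qquad\text{for all }u,v\text{ and all }\|\theta-\theta_*\|_q\le r_n.\tag{6}$$

By homogeneity, we may take $\theta=\theta_*+r_nw$ with $(u,v,w)$ in

$$\mathcal K=\{\|u\|_p\le\sqrt\sigma,\ \|v\|_q\le1,\ \|w\|_q\le1\}\subset\mathbb R^{3\tilde d}.$$

By (4) and the definition of $K_{2,q}$, the seminorm

$$N(u,v,w)=\frac{|ux|+|vx|+|wx|}\kappa+\frac{\|v\|_x+\|w\|_x}{\sqrt{K_{2,q}}}$$

has $\psi_2$-norm at most $5$ at each point of $\mathcal K$. Since $\kappa r_n\le\kappa K_{2,q}r_n\le C_0\gamma\le1$, Lemma 6(3) gives

$$\big|u^\top(H(x,\theta)-H(x))v\big|\le2\min\big\{\kappa K_{2,q}r_nN^3e^{2N},\ \kappa^2N^2\big\}\lesssim\min\big\{\gamma e^{3N},\ \kappa^2N^2\big\}.$$

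By Lemma 5, with probability at least $1-\delta/4$, uniformly on $\mathcal K$,

$$\big|u^\top(H_n(\theta)-H_n(\theta_*))v\big|\lesssim\gamma+\kappa^2\tau^2\lesssim\gamma .$$

By Lemma 4 applied to $H_q^{-1/2}H(x_i)H_q^{-1/2}$, with probability at least $1-\delta/4$, uniformly on $\mathcal K$,

$$\big|u^\top(H_n(\theta_*)-H_q)v\big|\lesssim K_{2,q}\tau\|u\|_q\le\kappa K_{2,q}\tau\le\gamma,$$

where $\|u\|_q\le\kappa$ by (4). Adding the two bounds proves (6).

From now on, fix $X$ satisfying (5) and (6), and assume $\eta\le1/2$. Taking $u=v$ in (6) gives

$$(1-\eta)H_q\preceq H_n(\theta)\preceq(1+\eta)H_q\qquad\text{for }\|\theta-\theta_*\|_q\le r_n.\tag{7}$$

**step 3. The estimator.** Let $T(w)=w-H_q^{-1}\nabla Q_n(\theta_*+w)$. Then $T(0)=\xi$ and $T'(w)=H_q^{-1}(H_q-H_n(\theta_*+w))$. By (6), on the ball $\{\|w\|_q\le r_n\}$,

$$\|T(w)-T(w')\|_q\le\frac\eta{\sqrt\sigma}\|w-w'\|_p\le\eta\|w-w'\|_q.\tag{8}$$

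On $G$, the map $T$ is therefore a contraction of this ball into itself, and it has a fixed point $\Delta$. Then $\theta_n=\theta_*+\Delta$ is a critical point of the convex function $Q_n$, and by (7) it is the unique minimizer. The first inequality in (8) gives

$$\|\Delta-\xi\|_p\le\sqrt\sigma\,\|T(\Delta)-T(0)\|_q\le\eta\|\Delta\|_p .$$

Hence $\|\Delta\|_p^2=(1+O(\gamma))\|\xi\|_p^2$ on $G$.

**step 4. The risk.** Fix $\Delta$ with $\|\Delta\|_q\le r_n$, take a fresh $x\sim p$, and let $\beta=\big\||\Delta x|\big\|_{\psi_2}$. By (4), $\beta\le K_{2,p}\beta\le C_0\gamma\le1$. Since $\nabla L_p(\theta_*)=0$, Taylor's formula reads

$$R_p(\theta_*+\Delta)=\int_0^1(1-s)\,\mathbb E_p\big[\Delta^\top H(x,\theta_*+s\Delta)\Delta\big]ds.$$

Lemma 6(2), the inequality $e^{2a}-1\le2ae^{2a}$ and Hölder's inequality give

$$\Big|R_p(\theta_*+\Delta)-\tfrac12\|\Delta\|_p^2\Big|\le\mathbb E_p\Big[|\Delta x|\,e^{2|\Delta x|}\,\|\Delta\|_x^2\Big]\lesssim\beta K_{2,p}\|\Delta\|_p^2\lesssim\gamma\|\Delta\|_p^2 .$$

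Combined with step 3, this shows that $R_p(\theta_n)=(1+O(\gamma))\frac F{2n}W$ on $G$.

**step 5. The expectation.** Given $X$, the gradient $\nabla Q_n(\theta_*)$ has mean zero and covariance $H_n(\theta_*)/n$. By (7),

$$\mathbb E[W\mid X]=\frac1F\operatorname{Trace}\big(H_q^{-1}H_pH_q^{-1}H_n(\theta_*)\big)\in[1-\eta,\,1+\eta].$$

By (5), $\mathbb P(G\mid X)\ge1-\delta/4$ and $1-\eta-\delta/4\le\mathbb E[W\mathbf 1_G\mid X]\le1+\eta$. With step 4, this proves (2) once $C$ is large enough. ∎

**Remark 7** (The detailed version in [1]). The sample condition of [1, Theorem 32] contains only the first of the two summands in (1). Steps 1–3 and the bounds on $W$ use only that summand. They give $\|\Delta\|_q\le r_n$ on $G$ and $\mathbb E[\|\Delta\|_p^2\mathbf 1_G\mid X]\asymp F/n$. Step 4 with $q$ in place of $p$, where $\beta\le\kappa r_n$, gives $R_q(\theta_n)\lesssim K_{1,q}^2\tau^2$. This is the first assertion of that theorem.

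Its second assertion allows $\alpha\asymp\sqrt{\sigma\rho}\,K_{0,p}K_{2,p}(r)\,r_n$ to be large. The proof in [1] applies $K_{2,p}(r)$ along the segment $[\theta_*,\theta_n]$, so it presupposes that this segment lies in $\mathcal B_r(\theta_*)$. Under the same proviso, the argument of [1] can replace our step 4. By (3), (4) and Cauchy–Schwarz, $\phi(s)=L_p(\theta_*+s\Delta)$ satisfies $|\phi'''|\le\alpha\phi''$. Integrating gives $\omega(-\alpha)\|\Delta\|_p^2\le R_p(\theta_n)\le\omega(\alpha)\|\Delta\|_p^2$, and the assertion follows by taking expectations on $G$.

## D Parameter discussion

In both examples $c=2$ and $h(s)=e^s/(1+e^s)$.

**Example 8** (The event $G$ is necessary). Let $d=1$ and $\theta_*=0$, and let $p=q$ be uniform on $\{\zeta,1\}$ with $0<\zeta<1$. Then $\sigma=\nu=F=1$ and $\rho=4$. All the constants $K$, including $K_2(1)$, are bounded uniformly in $\zeta$.

Suppose that $k\ge3$ sample points equal $\zeta$, which has probability tending to $1$ with $n$. Give one of them label $2$ and every other sample point label $1$. This labeling has conditional probability $2^{-n}$. The minimizer exists and solves

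$$(n-k)(1-h(\theta_n))+\zeta\big(k-1-kh(\zeta\theta_n)\big)=0.$$

Thus $h(\zeta\theta_n)\ge2/3$ and $\theta_n\ge(\log2)/\zeta$. Since $R_p(\theta_n)\ge\theta_n/4-\log2$, this single labeling makes the unrestricted expectation tend to infinity as $\zeta\to0$ with $n$ fixed.

**Example 9** (The constant $\nu$ is necessary). The cause is the bias of order $d/n$ studied in [12, 13]. Let $x=(1,z)$ and $\theta_*=(1,0,\dots,0)$, with $z\sim\mathcal N(0,I_{d-1})$ under $q$ and $z\sim\mathcal N(0,I_{d-1}/d)$ under $p$. Then $\sigma=1$, $\rho=1/h'(1)$ and $F<2$, but $\nu\ge d$. The constants $K$, including $K_2(1)$, are bounded, because $\theta x$ is Gaussian with bounded mean and variance for $|\theta-\theta_*|\le1$.

Let $n=\lceil d^{3/2}\rceil$ and $d\to\infty$. The residuals $e_i=\mathbf 1\{y_i=1\}-h(1)$ are independent of $X$, and $\xi=\frac1{nh'(1)}\sum_ie_ix_i$. Steps 1–3, applied to the pair $(q,q)$, give $|\Delta-\xi|=o_P(|\xi|)$. Hence $|\Delta|^2\asymp d/n$ with probability tending to $1$. The first coordinate of $\nabla Q_n(\theta_n)=0$ reads

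$$\frac1n\sum_i\big[h(1+\Delta x_i)-h(1)\big]=\frac1n\sum_ie_i=O_P(n^{-1/2})=o_P(d/n).$$

Expand $h$ to second order at $1$.

- The linear term is $h'(1)\Delta_1+o_P(d/n)$. Indeed, the mean $\bar z$ of the $z_i$ has $|\bar z|^2=O_P(d/n)$, and given $X$, the variable $\xi^\top(0,\bar z)$ is centered with variance $O_P(d/n^2)$.
- The quadratic term is $(\frac12h''(1)+o_P(1))|\Delta|^2$, by Lemma 4.
- The remainder is $O\big(\frac1n\sum_i\min\{|\Delta x_i|^3,|\Delta x_i|^2\}\big)=o_P(d/n)$, by Lemma 5 with $N_i(u)=|ux_i|$, $a\asymp\sqrt{d/n}$ and $b=1$.

Since $h''(1)\ne0$, we get $|\Delta_1|\asymp d/n$. As $\|\Delta\|_p\to0$, the Taylor estimate of step 4 applies and gives $R_p(\theta_n)\gtrsim1/d$ with probability tending to $1$. This is much larger than $F/n<2d^{-3/2}$, although $n\gg d\log d$.
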